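# Sharp bounds on the number of traces in tracial positivity certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klep, Magron and Volčič proved a Positivstellensatz for pure trace polynomials on tracial von Neumann algebras. This article determines how many traces must be multiplied together in such a certificate, when the constraints are archimedean and contain no traces, and words of any length are allowed. Let $a$ have at most $k\ge2$ traces in each term and values in $[0,1]$ on the feasible set. For $0<\varepsilon\le1/3$, we show that $a+\varepsilon$ has a certificate with $\lceil 2k^3/\varepsilon\rceil$ traces per term, independently of the number of variables, the degree and the constraints. This is optimal in the worst case, up to an absolute constant, whenever the feasible moment sequences span an infinite-dimensional space. The lower bound persists if certificates may use squares of pure trace polynomials and Kronecker products of localizing matrices. For $k=2$ the two bounds match exactly: the worst-case error with $r$ traces is $1/(r-1)$. The hard examples come from unitary geometry over finite fields.

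## 1. Introduction

The aim of this article is to measure how nonlinear a positivity certificate for a trace polynomial has to be. Trace polynomials are built from noncommuting variables and normalized traces of their products. Among other things, they express nonlinear Bell inequalities on maximally entangled states.

Klep, Magron and Volčič [KMV22] showed that a pure trace polynomial which is positive on an archimedean tracial semialgebraic set lies in the associated cyclic quadratic module. They also constructed a converging hierarchy of semidefinite programs (SDPs). The theory has since been extended to state and moment polynomials; see [KMVW24] and the survey [HMV24].

These results are qualitative, and for the total degree of a certificate this cannot be helped. Already the minimum of a single trace over tracial von Neumann algebras is not computable [Lin25, AM25], so there is no computable degree bound. However, the total degree combines two quantities: the length of the words under the traces, and the number of traces in a product. Only the second reflects the nonlinearity of the problem.

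The commutative model for bounding it is Pólya's theorem on the simplex [PR01]. Pólya certificates of degree $r$ have relative error at most $1/(r-1)$ for quadratic objectives [BdK02]. For objectives of degree $k$ the error is at most $C_k/r$, where the constants obtained in [dKLP06, dKLS15] exceed $k^k$. These bounds do not depend on the dimension, and they are closely related to the finite de Finetti theorem [DF80].

Sums of squares reduce the error to $O(r^{-2})$ [Slo22], and $O(r^{-4})$ has been announced in [BGH+26], but with constants depending on the dimension. Conversely, degree lower bounds for parity equations [Gri01, Sch08] can be combined with the Motzkin–Straus theorem [MS65] to give quadratic examples whose error is a small multiple of $1/r$. De Finetti methods have also been applied to state spaces [LG23] and convex bodies [ZKSP26]. We are not aware of earlier dimension-free bounds for trace polynomials.

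### Contributions

Call the largest number of traces in a term of a trace polynomial its *order*. Let $S$ be an archimedean set of symmetric noncommutative polynomials, without traces. Let $\mathcal D_S^{\rm vN}\neq\emptyset$ be its solution set in tracial von Neumann algebras. All examples in [KMV22, Section 6] have constraints of this kind.

Write $\mathcal C_r(S)$ for the set of sums of products
$$\operatorname{tr}(h_1sh_1^\star)\operatorname{tr}(h_2h_2^\star)\cdots\operatorname{tr}(h_rh_r^\star),\qquad s\in S\cup\{1\},\tag{1.1}$$
where the $h_i$ are polynomials without traces, of any degree. This is a small part of the cyclic quadratic module of [KMV22].

**Theorem A** (Theorem 3.4). *Let $2\le k\le r$. Let $a$ be a pure trace polynomial of order at most $k$ with $0\le a\le1$ on $\mathcal D_S^{\rm vN}$. Then $a+\varepsilon\in\mathcal C_r(S)$ in each of the following cases:*

1. *$k=2$ and $\varepsilon>1/(r-1)$;*
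2. *$0<\varepsilon\le1/3$ and $r\ge2k^3/\varepsilon$.*

One might expect semidefinite certificates to need far fewer traces. In Section 2 we define a cone $\mathcal P_r(S)\supseteq\mathcal C_r(S)$ which admits, up to order $r$, squares of pure trace polynomials, products of constraints, and Kronecker products of localizing matrices. Our main result says that these additions gain nothing in the worst case when $k=2$, and at most a constant factor in general.

**Theorem B** (Theorem 5.4). *Assume that the tracial moment sequences of the points of $\mathcal D_S^{\rm vN}$ span an infinite-dimensional space. Let $2\le k\le r$. In each of the following cases there is a pure trace polynomial $a$ of order at most $k$, with $0\le a\le1$ on $\mathcal D_S^{\rm vN}$, such that $a+\varepsilon\notin\mathcal P_r(S)$:*

1. *$k=2$ and $0<\varepsilon<1/(r-1)$;*
2. *$0<\varepsilon\le1/3$ and $r\le k^3/(1100\,\varepsilon)$.*

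The assumption holds already for one contraction, or for two projections.

Theorem A is proved in Section 3, using the central decomposition of traces and an interpolation inequality of Zhandry [Zha12]. In Section 4 we construct graphs with clique number $r$ which appear, to sums of squares of degree $r$, to have arbitrarily large cliques. Section 5 deduces Theorem B. Finally, Section 6 gives a quartic example and consequences for Bell inequalities and stable sets. It also shows that Theorem A fails if traces are allowed in the constraints.

## 2. Notation and basic definitions

We follow the conventions of [KMV22].

### 2.1. Trace polynomials and laws

Let $\mathbb R\langle\underline x\rangle$ be the free algebra on symmetric variables $x_1,\dots,x_n$, with involution $\star$. The algebra $\mathrm T$ of *pure trace polynomials* is the polynomial ring in the symbols $\operatorname{tr}(w)$, where $w$ is a nonempty word taken up to rotation and reversal. We put $\operatorname{tr}(1)=1$. *Trace polynomials* are the elements of $\mathbb T=\mathrm T\langle\underline x\rangle$. The *order* is the degree in the symbols $\operatorname{tr}(w)$, and $\mathrm T^{(r)}\subseteq\mathrm T$ consists of the elements of order at most $r$.

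Throughout, $S\subseteq\operatorname{Sym}\mathbb R\langle\underline x\rangle$, and $Q$ is the set of sums of elements $hsh^\star$ with $h\in\mathbb R\langle\underline x\rangle$ and $s\in S\cup\{1\}$. We assume that $S$ is *archimedean*, that is, $R-\sum_jx_j^2\in Q$ for some $R>0$. Then every symmetric $p$ satisfies $c-p\in Q$ for some $c>0$.

The set $\mathcal D_S^{\rm vN}$ consists of the self-adjoint tuples $\underline X$, in real von Neumann algebras $\mathcal F$ with a faithful normal tracial state $\tau$, such that $s(\underline X)\succeq0$ for all $s\in S$. We assume that it is nonempty.

A linear functional $\varphi$ on $\mathbb R\langle\underline x\rangle$ is *tracial* if $\varphi(pp')=\varphi(p'p)$ and $\varphi(p^\star)=\varphi(p)$. A *law* is a unital tracial functional that is nonnegative on $Q$. The laws form a convex set $K_S$.

By the GNS construction, the laws are precisely the functionals $p\mapsto\tau(p(\underline X))$ with $\underline X\in\mathcal D_S^{\rm vN}$, and one may assume that $\underline X$ generates $\mathcal F$ (cf. [KMV22, Appendix A]). We therefore evaluate pure trace polynomials on laws, replacing $\operatorname{tr}$ by $\lambda\in K_S$. The assumption of Theorem B means that $K_S$ is infinite-dimensional.

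The next lemma collects two standard facts.

**Lemma 2.1.** *Let $\lambda$ be the law of a tuple $\underline X$ generating $(\mathcal F,\tau)$. Let $Z$ be the algebra of self-adjoint central elements of $\mathcal F$.*

(a) *If $\varphi$ is tracial and $0\le\varphi(pp^\star)\le c\,\lambda(pp^\star)$ for some $c$ and all $p$, then there is a unique $z\in Z$ with $\varphi(p)=\tau(p(\underline X)z)$ for all $p$.*

(b) *There is a unital positive linear map $E:\mathcal F\to Z$ with $E(AB)=E(BA)$, $E(A^*)=E(A)$ and $\tau(Az)=\tau(E(A)z)$ for all $A,B\in\mathcal F$ and $z\in Z$.*

*Proof.* The form $(p,p')\mapsto\varphi(p'^\star p)$ is represented by a bounded positive operator on $L^2(\mathcal F,\tau)$. This operator commutes with left multiplications, and with right multiplications because $\varphi$ is tracial. By the commutation theorem it is multiplication by a central element. Uniqueness follows from the density of polynomials in $L^2$. For (b), apply the center-valued trace to $(A+A^*)/2$.

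The commutation theorem and the center-valued trace are treated in [Tak02, Chapter V] for complex algebras. By uniqueness, both constructions respect the conjugation of $\mathcal F+i\mathcal F$, so they restrict to $\mathcal F$. ∎

### 2.2. Semidefinite certificates

**Definition 2.2.** The cone $\mathcal P_r(S)\subseteq\mathrm T^{(r)}$ consists of the sums of elements
$$b^T(A_1\otimes\cdots\otimes A_j)\,b,\qquad j\ge0.\tag{2.1}$$
Here each $A_i$ is a symmetric matrix over $\mathrm T^{(1)}$ that is positive semidefinite on $K_S$, the vector $b$ has entries in $\mathrm T^{(\ell)}$, and $j+2\ell\le r$.

**Remark 2.3.** Matrices of size one show that $\mathcal C_r(S)\subseteq\mathcal P_r(S)$. One may also use the Hankel and localizing matrices
$$H_d(s)=\big(\operatorname{tr}(usv^\star)\big)_{u,v},\qquad s\in S\cup\{1\},$$
indexed by words of length at most $d$, for any $d$. Hence $\operatorname{tr}(fsf^\star)\in\mathcal P_{2\ell+1}(S)$ for every $f\in\mathbb T$ of order at most $\ell$. In particular, if $S$ includes the norm bounds used in [KMV22, Section 5.3], then the certificates at level $d$ of that hierarchy lie in $\mathcal P_{2d+1}(S)$.

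### 2.3. Simplices

For a finite set $V$, let $\Delta_V\subseteq\mathbb R^V$ be the simplex of probability vectors $t=(t_v)$, with vertices $e_v$. For $w\in V^j$ put
$$t_w=t_{w_1}\cdots t_{w_j},\qquad\bar w=\tfrac1j(e_{w_1}+\dots+e_{w_j}).$$
By homogenization, every polynomial function of degree at most $r$ on $\Delta_V$ has a unique expansion $\sum_{w\in V^r}c_wt_w$ in which $c_w$ is invariant under permuting the entries of $w$. We call the $c_w$ its *Bernstein coefficients* of degree $r$.

## 3. Cyclic Positivstellensatz with few traces

In this section we prove Theorem A. We first reduce it to a statement about Bernstein coefficients.

Let $Q_r\subseteq\mathbb R\langle\underline x\rangle^{\otimes r}$ be the convex cone generated by the elementary tensors with one factor in $Q$ and all other factors of the form $hh^\star$. Call
$$\beta=h_1h_1^\star\otimes\cdots\otimes h_rh_r^\star$$
*basic* if $1-h_ih_i^\star\in Q$ for all $i$. Hermitian squares span the symmetric polynomials, and $S$ is archimedean. Thus basic tensors span $(\operatorname{Sym}\mathbb R\langle\underline x\rangle)^{\otimes r}$. Telescoping gives
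$$\beta\in Q_r\quad\text{and}\quad1-\beta\in Q_r\qquad\text{for every basic }\beta.\tag{3.1}$$

A linear functional on $\mathbb R\langle\underline x\rangle^{\otimes r}$ is *admissible* if it is unital, tracial in each factor, and nonnegative on $Q_r$. The following proposition is a version of the theorem of Namioka and Phelps [NP69] on tensor products of Choquet simplices. Traciality is essential here, since entangled states violate the corresponding statement for states.

**Proposition 3.1.** *If $\Lambda$ is admissible and $F\in\mathbb R\langle\underline x\rangle^{\otimes r}$, then*
$$\Lambda(F)\ge\inf\{(\lambda_1\otimes\cdots\otimes\lambda_r)(F)\mid\lambda_1,\dots,\lambda_r\in K_S\}.$$

*Proof.* We use induction on $r$. For $r=1$, the functional $\Lambda$ is a law.

Let $r\ge2$. Then $\lambda(p)=\Lambda(p\otimes1)$ is a law; choose $\underline X,\mathcal F,\tau,Z,E$ for it as in Lemma 2.1. If $\beta$ is a basic tensor with $r-1$ factors, then (3.1) gives
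$$0\le\Lambda(pp^\star\otimes\beta)\le\lambda(pp^\star).$$
So there is a unique $z_\beta\in Z$ with
$$\Lambda(p\otimes\beta)=\tau(p(\underline X)z_\beta)\quad\text{for all }p.\tag{3.2}$$

Replacing a tensor factor by its symmetric part does not change $\Lambda$. By linearity, a unique $z_\beta$ satisfying (3.2) therefore exists for every $\beta\in\mathbb R\langle\underline x\rangle^{\otimes(r-1)}$. By uniqueness, the map $\beta\mapsto z_\beta$ is linear, unital and tracial in each factor. If $\beta\in Q_{r-1}$, then $\tau(p(\underline X)p(\underline X)^*z_\beta)\ge0$ for all $p$, and hence $z_\beta\succeq0$.

Identify $Z$ with the continuous real functions on a compact space $\Xi$, and $\tau|_Z$ with a probability measure $\sigma$. For $\xi\in\Xi$ put
$$\lambda_\xi(p)=E(p(\underline X))(\xi),\qquad\Lambda_\xi(\beta)=z_\beta(\xi).$$
Then $\lambda_\xi$ is a law and $\Lambda_\xi$ is admissible. By (3.2) and Lemma 2.1(b),
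$$\Lambda(F)=\int_\Xi\Lambda_\xi\big((\lambda_\xi\otimes\mathrm{id})(F)\big)\,d\sigma(\xi).$$
The induction hypothesis bounds the integrand as required. ∎

The next inequality is due to Zhandry [Zha12], who used it for quantum query lower bounds. We include a proof.

**Lemma 3.2.** *Let $k\ge2$ and let $f\in\mathbb R[z]$ have degree at most $k-1$. Suppose that the values $f(1/m)$, for integers $m\ge1$, lie in a closed interval of length $\rho$. Then for every integer $r\ge1$,*
$$|f(1/r)-f(0)|\le\frac{\pi^2k^3}{9r}\,\rho.$$

*Proof.* Put $d=k-1$ and $D=1^2+\dots+d^2\le k^3/3$. The polynomial $g(z)=(f(z)-f(0))/z$ has degree at most $d-1$. Since $f(0)$ lies in the same interval, $|g(1/m)|\le m\rho$. It suffices to prove $|g(1/r)|\le\pi^2D\rho/3$.

Define $m_d=1$ and $m_i=\lceil(i+1)^2m_{i+1}/i^2\rceil$ for $1\le i<d$. Then
$$0\le i^2m_i-(i+1)^2m_{i+1}\le i^2,$$
so the sequence $i^2m_i$ is nonincreasing and bounded by $D$. If $r<m_1$, then $|g(1/r)|\le D\rho$.

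If $r\ge m_1$, we interpolate $g$ at the nodes $1/m_1<\dots<1/m_d$. At $1/r$, the $i$th Lagrange basis polynomial has absolute value at most
$$\prod_{j\ne i}\frac1{|1-m_j/m_i|}\le\prod_{j\ne i}\frac1{|1-i^2/j^2|}=\frac{2\,d!^2}{(d-i)!\,(d+i)!}\le2.$$
Therefore $|g(1/r)|\le2\rho\sum_im_i\le2\rho D\sum_ii^{-2}\le\pi^2D\rho/3$. ∎

Part (a) of the following lemma is known [BdK02]. Part (b) provides the cubic dependence on $k$.

**Lemma 3.3.** *Let $2\le k\le r$, and let $f$ be a polynomial of degree at most $k$ with $0\le f\le1$ on $\Delta_V$. Let $c_w$ be its Bernstein coefficients of degree $r$.*

(a) *If $k=2$, then $c_w\ge-1/(r-1)$.*

(b) *If $\eta:=\pi^2k^3/(9r)<1/2$, then $c_w\ge-\eta/(1-2\eta)$.*

*Proof.* (a) Write $f=\sum_{u,v}b_{uv}t_ut_v$ on $\Delta_V$, with $b$ symmetric. Then
$$c_w=\frac{\sum_{i\ne j}b_{w_iw_j}}{r(r-1)}=\frac{r^2f(\bar w)-\sum_if(e_{w_i})}{r(r-1)}\ge-\frac1{r-1}.$$

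(b) Consider the Bernstein operators
$$(B_mg)(t)=\sum_{w\in V^m}g(\bar w)\,t_w.$$
Thus $(B_mg)(t)$ is the expectation of $g(\bar w)$ when the entries of $w$ are independent with distribution $t$.

Let $g$ be a monomial of degree $\ell$, where $1\le\ell\le k$. Expand $g(\bar w)$ as a sum over $\ell$-tuples of positions in $w$, and group these tuples by which positions coincide. This gives
$$B_mg=\sum_{i=1}^\ell\frac{m(m-1)\cdots(m-i+1)}{m^\ell}\,g_i,$$
where $g_i$ has degree at most $i$, does not depend on $m$, and $g_\ell=g$.

Hence $B_m$ preserves the finite-dimensional space of polynomial functions of degree at most $k$. For $g$ in this space and $t$ fixed, $(B_mg)(t)$ is a polynomial in $1/m$ of degree at most $k-1$, with constant term $g(t)$. Its values lie between $\min g$ and $\max g$. Lemma 3.2 yields, in the supremum norm on $\Delta_V$,
$$\|B_rg-g\|\le\eta\,(\max g-\min g).$$

Since $2\eta<1$, the operator $B_r$ is injective on this space, and hence bijective. Let $B_rg=f$. Then $\|f-g\|\le\eta(1+2\|f-g\|)$, so $\|f-g\|\le\eta/(1-2\eta)$. Finally, $c_w=g(\bar w)$ by uniqueness of the Bernstein coefficients. ∎

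**Theorem 3.4.** *Let $2\le k\le r$, and let $a\in\mathrm T^{(k)}$ satisfy $0\le a\le1$ on $K_S$. Suppose that either*

1. *$k=2$ and $\varepsilon>1/(r-1)$, or*
2. *$0<\varepsilon\le1/3$ and $r\ge2k^3/\varepsilon$.*

*Then $a+\varepsilon\in\mathcal C_r(S)$.*

*Proof.* In the first case put $\gamma=1/(r-1)$. In the second case $\eta<0.55\,\varepsilon$ in Lemma 3.3, and we put $\gamma=\eta/(1-2\eta)$. In both cases $\gamma<\varepsilon$.

The linear map
$$\Theta(p_1\otimes\cdots\otimes p_r)=\operatorname{tr}(p_1)\cdots\operatorname{tr}(p_r)$$
sends $Q_r$ onto $\mathcal C_r(S)$, and the images of basic tensors span $\mathrm T^{(r)}$. By (3.1), the constant $1$ is an algebraic interior point of $\mathcal C_r(S)$ in $\mathrm T^{(r)}$.

Suppose that $a+\varepsilon\notin\mathcal C_r(S)$. The separation theorem [Bar02, Corollary III.1.7] gives a linear functional $L$ on $\mathrm T^{(r)}$, nonnegative on $\mathcal C_r(S)$, with $L(1)=1$ and $L(a)\le-\varepsilon$. Then $L\circ\Theta$ is admissible. Choose a permutation-invariant tensor $F$ with $\Theta(F)=a$.

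Given $\lambda_1,\dots,\lambda_r\in K_S$, the function $t\mapsto a(\sum_it_i\lambda_i)$ on $\Delta_{\{1,\dots,r\}}$ has degree at most $k$ and values in $[0,1]$. Its Bernstein coefficients of degree $r$ are $(\lambda_{w_1}\otimes\cdots\otimes\lambda_{w_r})(F)$. Hence $(\lambda_1\otimes\cdots\otimes\lambda_r)(F)\ge-\gamma$ by Lemma 3.3. Proposition 3.1 now gives $L(a)\ge-\gamma>-\varepsilon$, a contradiction. ∎

This also bounds the number of traces in the certificate of [KMV22, Corollary 4.8] for non-pure trace polynomials.

**Corollary 3.5.** *Let $a\in\operatorname{Sym}\mathbb T$ have order at most $k$, where $k\ge1$, and let $0\preceq a\preceq1$ on $\mathcal D_S^{\rm vN}$. For every $\varepsilon>0$ there are univariate sums of squares $s_1,s_2$ with*
$$a=s_1(a)-s_2(a),\qquad\varepsilon-\operatorname{tr}(s_2(a))\in\mathcal C_r(S),\qquad r=6\big(2k\lceil1/\varepsilon\rceil+1\big)^3.$$

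*Proof.* Let $m=\lceil1/\varepsilon\rceil$. As in [KMV22, Lemma 4.7], take $s_2(z)=\frac\varepsilon2(1-z)^{2m}$ and $s_1(z)=s_2(z)+z$. Both are nonnegative on $\mathbb R$, hence sums of squares.

The pure trace polynomial $b=1-\operatorname{tr}((1-a)^{2m})$ has order at most $2km+1$ and values in $[0,1]$. So $b+\frac13\in\mathcal C_r(S)$ by Theorem 3.4. Finally, $\varepsilon-\operatorname{tr}(s_2(a))=\frac\varepsilon2(b+1)$. ∎

## 4. Pseudo-moments from unitary geometry

In this section we construct the functionals behind Theorem B. In dimension $N$, at most $N$ non-isotropic vectors can be pairwise orthogonal. We show that over a large finite field, sums of squares of degree $N-1$ see no trace of this bound.

Orthogonality graphs over finite fields were used as pseudorandom graphs without large cliques in [AK97]; see [PW24] for the spectra in the unitary case. Our moments are of the type introduced for random graphs in [FK03, MPW15].

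### 4.1. Random frames

Let $q$ be a prime power, and consider a nondegenerate Hermitian space of dimension $N$ over $\mathbb F_{q^2}$. Let $\Pi$ be its set of non-isotropic one-dimensional subspaces, called *points*. The space is unique up to isometry, and the number of points is
$$\nu_N=\frac{q^{N-1}\big(q^N-(-1)^N\big)}{q+1};$$
see [Tay92, Chapter 10].

A *frame* is a tuple of pairwise orthogonal points. Its entries are linearly independent, so its length is at most $N$. The orthogonal complement of a frame of length $i$ is nondegenerate of dimension $N-i$. Consequently there are $\nu_N\nu_{N-1}\cdots\nu_{N-i+1}$ frames of length $i$. Every subtuple of a uniformly random frame is uniformly random. Given this subtuple, the remaining entries form a uniformly random frame in its orthogonal complement.

Below, $\|\cdot\|$ denotes the $L^2$-norm of a random variable. The next lemma is an instance of the swap walk estimates for high-dimensional expanders [AJT19, DD19].

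**Lemma 4.1.** *Let $i,j\ge1$ and $i+j\le N-1$. Let $(u,v)$ be a uniformly random frame, where $u$ has length $i$ and $v$ has length $j$. For all real functions $f,g$,*
$$|\operatorname{Cov}(f(u),g(v))|\le\frac{ij}{q-1}\,\|f\|\,\|g\|.$$

*Proof.* First let $i=j=1$, so $N\ge3$. Let $A$ be the symmetric $0/1$ orthogonality matrix of all one-dimensional subspaces, isotropic or not. Counting such subspaces in one hyperplane and in the intersection of two gives
$$A^2=q^{2N-4}I+\frac{q^{2N-4}-1}{q^2-1}J,$$
where $J$ is the all-ones matrix. The row sums of $A$ are constant, so all eigenvalues except the largest are $\pm q^{N-2}$.

By interlacing, all eigenvalues except the largest of the principal submatrix indexed by $\Pi$ lie in $[-q^{N-2},q^{N-2}]$. That submatrix is the adjacency matrix of a $\nu_{N-1}$-regular graph, and $(u,v)$ is a uniformly random directed edge of this graph. The claim follows from
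$$\frac{q^{N-2}}{\nu_{N-1}}=\frac{q+1}{q^{N-1}-(-1)^{N-1}}\le\frac1{q-1}.$$

We continue by induction on $i+j$, for all $N$ at once. By symmetry assume $i\ge2$. Then
$$\operatorname{Cov}(f,g)=\mathbb E\operatorname{Cov}(f,g\mid u_1)+\operatorname{Cov}\big(\mathbb E[f\mid u_1],g\big).$$
The induction hypothesis in $u_1^\perp$ and the Cauchy–Schwarz inequality bound the absolute value of the first term by $\frac{(i-1)j}{q-1}\|f\|\|g\|$. The induction hypothesis for $(u_1,v)$ bounds that of the second by $\frac j{q-1}\|f\|\|g\|$. ∎

### 4.2. The moment matrices

Fix an integer $\omega\ge N$. It is the size of the orthogonal set that the moments will imitate. For $A\subseteq\Pi$ define
$$\mu(A)=\prod_{i=0}^{|A|-1}\frac{\omega-i}{\nu_{N-i}}$$
if the points of $A$ are pairwise orthogonal, and $\mu(A)=0$ otherwise. An orthogonal set $C$ with $|C|<N$ can be enlarged by a point in $\nu_{N-|C|}$ ways. Therefore
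$$\sum_{u\in\Pi}\mu(C\cup\{u\})=|C|\,\mu(C)+(\omega-|C|)\,\mu(C)=\omega\,\mu(C).\tag{4.1}$$
If $C$ is not orthogonal, then all terms of (4.1) vanish.

**Lemma 4.2.** *If $2\ell\le N-1$ and $q-1\ge\ell^2\binom\omega\ell$, then the matrix $\big(\mu(A\cup B)\big)_{|A|,|B|\le\ell}$ is positive semidefinite.*

*Proof.* For $|A|<\ell$, equation (4.1) gives
$$(\omega-|A|)\,\mu(A\cup B)=\sum_{u\notin A}\mu(A\cup\{u\}\cup B).$$
So the rows indexed by sets of size $\ell$ span all rows. As the matrix is symmetric, it suffices to treat the principal submatrix indexed by orthogonal sets of size $\ell$.

Let $f$ be a function on these sets, viewed as a symmetric function on frames. For $0\le c\le\ell$, let $(w,u,v)$ be a uniformly random frame with parts of lengths $c$, $\ell-c$ and $\ell-c$. Each pair $(A,B)$ with orthogonal union and $|A\cap B|=c$ arises from $c!\,(\ell-c)!^2$ such frames. Hence
$$\sum_{A,B}f(A)f(B)\mu(A\cup B)=\sum_{c=0}^\ell\gamma_c\,\mathbb E[f(w,u)f(w,v)],$$
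where
$$\gamma_c=\frac{\omega(\omega-1)\cdots(\omega-2\ell+c+1)}{c!\,(\ell-c)!^2}.$$
This number counts the ordered pairs of $\ell$-subsets of an $\omega$-set that meet in $c$ elements. Thus $\gamma_\ell=\binom\omega\ell$ and $\sum_c\gamma_c=\binom\omega\ell^2$.

For $c=\ell$ the expectation is $\|f\|^2$. For $c<\ell$, condition on $w$. The two factors then have the same mean, and $\dim w^\perp\ge2(\ell-c)+1$. Lemma 4.1 shows that the expectation is at least $-\frac{\ell^2}{q-1}\|f\|^2$. The whole sum is therefore at least
$$\binom\omega\ell\left(1-\frac{\ell^2}{q-1}\binom\omega\ell\right)\|f\|^2\ge0.\qquad∎$$

**Proposition 4.3.** *Let $N=2r+1$, $\omega\ge N$ and $q>r^2\omega^r$. On polynomials of degree at most $2r$ in commuting variables $(y_u)_{u\in\Pi}$, define a unital linear functional by $\widetilde L(y^\alpha)=\mu(\operatorname{supp}\alpha)$.*

(a) *$\widetilde L$ vanishes on all multiples, of degree at most $2r$, of $\sum_uy_u-\omega$, of $y_u^2-y_u$, and of $y_uy_v$ for distinct non-orthogonal $u,v$.*

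(b) *$\widetilde L(y^\beta g^2)\ge0$ whenever $|\beta|+2\deg g\le2r$.*

*Proof.* Part (a) follows from (4.1) and the definition of $\mu$.

For (b), let $W=\operatorname{supp}\beta$ and $\ell=\deg g$. If $W$ is not orthogonal, the value is zero. Otherwise let $\mu'$ be the set function associated with the space $W^\perp$ and the integer $\omega-|W|$. Write $g=\sum g_\alpha y^\alpha$ and $A_\alpha=\operatorname{supp}\alpha\setminus W$. Then
$$\widetilde L(y^\beta g^2)=\mu(W)\sum_{\alpha,\alpha'}g_\alpha g_{\alpha'}\,\mu'(A_\alpha\cup A_{\alpha'}),$$
where only indices with $A_\alpha$ and $A_{\alpha'}$ inside $W^\perp$ occur. We have $\omega-|W|\ge\dim W^\perp\ge2\ell+1$ and $q-1\ge\ell^2\binom{\omega-|W|}\ell$. So the sum is nonnegative by Lemma 4.2. ∎

Here the degree $2r$ is one less than the largest size of an orthogonal set. Passing to pairs of points removes this difference, which is needed for the exact constant in Theorem B.

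A *pseudo-moment functional of degree $r$* on $\Delta_V$ is a unital linear functional $L$ on the polynomial functions of degree at most $r$ such that
$$L(t_wg^2)\ge0\qquad\text{for all }w\in V^j\text{ and all }g\text{ with }j+2\deg g\le r.$$
In particular, $(L(t_w))_{w\in V^j}$ is a probability vector for $j\le r$. A tuple of vertices of a simple graph is called a *clique* if its entries are pairwise adjacent, and hence distinct.

**Theorem 4.4.** *For every $r\ge2$ and $0<\delta<1$, there are a graph $G$ with vertex set $V$ and clique number $r$, and a pseudo-moment functional $L$ of degree $r$ on $\Delta_V$, such that*
$$\sum_{w\in V^j\text{ not a clique}}L(t_w)\le\delta\qquad\text{for }1\le j\le r.\tag{4.2}$$
*One can take $\log|V|=O(r^2\log(r/\delta))$.*

*Proof.* Let $N=2r+1$ and $\omega=\lceil2r^2/\delta\rceil$. Let $q$ be a power of $2$ with $r^2\omega^r<q\le2r^2\omega^r$. Put $V=\Pi\times\Pi$, so $|V|\le q^{4N}$.

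Join $(u,u')$ and $(v,v')$ when $(u,u',v,v')$ is a frame. For $j\ge2$, cliques of length $j$ are then the same as frames of length $2j$. Since $N=2r+1$, the clique number is $r$.

Define $L$ by substituting $t_{(u,u')}=y_uy_{u'}/\omega^2$ and applying $\widetilde L$. Under this substitution, $\sum_vt_v-1$ becomes a multiple of $\sum_uy_u-\omega$. So $L$ is well defined on polynomial functions by Proposition 4.3(a). It is a pseudo-moment functional by Proposition 4.3(b).

The sum in (4.2) is empty for $j=1$. For $2\le j\le r$, counting frames gives
$$\sum_{w\in V^j\text{ a clique}}L(t_w)=\prod_{i=0}^{2j-1}\Big(1-\frac i\omega\Big)\ge1-\frac{2r^2}\omega\ge1-\delta.\qquad∎$$

## 5. Lower bounds for trace optimization

We now turn Theorem 4.4 into trace polynomials that are hard to certify. The first step is a bounded polynomial that detects non-adjacent vertices. Its design follows the collision algorithm of Brassard, Høyer and Tapp [BHT98]: sample several vertices, then amplify the weight of the vertices that conflict with the sample.

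**Lemma 5.1.** *Let $2\le k\le r$, and let $G,L,\delta$ be as in Theorem 4.4. There is a polynomial $f$ of degree at most $k$ such that $|L(f)|\le C_k\delta$, with $C_k$ depending only on $k$, and*
$$c\le f\le1\ \text{ on }\Delta_V,\qquad c=\min\Big\{\frac38,\ \frac{k^3}{108\pi^2r}\Big\}.$$
*For $k=2$ the same holds with $c=1/r$.*

*Proof.* For the last statement, take $f=\sum t_ut_v$ over all non-adjacent ordered pairs, including $u=v$. The Motzkin–Straus theorem [MS65] states that the minimum of this form on $\Delta_V$ is the reciprocal of the clique number. Also $f\le1$, and $0\le L(f)\le\delta$ by (4.2).

In general, let $j=\lceil k/3\rceil$ and $M=k+1-j$. Then $M\ge2$ and $M^2j\ge4k^3/27$. Put $z_i=\sin^2(i\pi/M)$ and
$$\psi(z)=1-\prod_{i=1}^{M-1}\Big(1-\frac z{z_i}\Big),\qquad\text{so that}\qquad1-\psi(\sin^2\alpha)=\frac{\sin^2M\alpha}{M^2\sin^2\alpha}.$$
Thus $\psi(0)=0$ and $0\le\psi\le1$ on $[0,1]$.

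Note that $4/M^2\le z_1\le\pi^2/M^2$. For $z\le z_1$ the product formula gives $\psi(z)\ge z/z_1$. For $z\ge z_1$ the trigonometric formula gives $1-\psi(z)\le1/4$. Therefore
$$\psi(z)\ge\min\{3/4,\ M^2z/\pi^2\}\qquad\text{on }[0,1].\tag{5.1}$$

For $w\in V^j$, let $B(w)$ be the set of vertices that are non-adjacent to at least one entry of $w$. Write $t(B)=\sum_{v\in B}t_v$, and define
$$f(t)=\sum_{w\in V^j\text{ not a clique}}t_w+\sum_{w\in V^j\text{ a clique}}t_w\,\psi\big(t(B(w))\big).$$
Then $\deg f\le j+M-1=k$ and $f\le1$ on $\Delta_V$.

For $1\le i<M$, the expansion of $\sum_{w\text{ a clique}}t_w\,t(B(w))^i$ is a sum of monomials $t_{w'}$ over distinct non-cliques $w'\in V^{j+i}$. By (4.2), $|L(f)|\le C_k\delta$, where $C_k-1$ is the sum of the absolute values of the coefficients of $\psi$.

It remains to bound $f(t)$ from below for a fixed $t\in\Delta_V$. Let $\theta=j/(8r)$, and call $w$ *good* if it is a clique and $t(B(w))\le\theta$. Draw the entries of $w$ independently according to $t$. We claim that $w$ is good with probability less than $1/2$.

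Suppose not. If $W\subseteq V$ and $t(W)\le1/4$, then by Markov's inequality more than $j/2$ entries of $w$ lie in $W$ with probability less than $1/2$. So some good tuple has at least $j/2$ entries outside $W$.

Use this to choose good tuples $w^{(1)},w^{(2)},\dots$ successively, taking $W=B(w^{(1)})\cup\dots\cup B(w^{(i-1)})$ at step $i$. This is possible while $(i-1)\theta\le1/4$, hence for more than $1/(4\theta)$ steps. At each step keep the entries outside $W$. They are adjacent to each other and to all entries kept earlier. We obtain a clique with more than $j/(8\theta)=r$ vertices, a contradiction.

The claim and (5.1) give
$$f(t)\ge\frac12\min\Big\{\frac34,\ \frac{M^2j}{8\pi^2r}\Big\}\ge c.\qquad∎$$

The next two lemmas move the construction from the simplex to $K_S$.

**Lemma 5.2.** *Let $L$ be a pseudo-moment functional of degree $r$ on $\Delta_V$, and let $\lambda_v\in K_S$ for $v\in V$. Then*
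$$\widehat L(a)=L\Big(t\mapsto a\big(\textstyle\sum_vt_v\lambda_v\big)\Big)$$
*defines a unital linear functional on $\mathrm T^{(r)}$ that is nonnegative on $\mathcal P_r(S)$.*

*Proof.* Elements of $\mathrm T^{(\ell)}$ become polynomials of degree at most $\ell$ in $t$. A matrix $A_i$ from (2.1) becomes $\sum_vt_vA_i(\lambda_v)$. So (2.1) becomes
$$\sum_{w\in V^j}t_w\,b(t)^T\big(A_1(\lambda_{w_1})\otimes\cdots\otimes A_j(\lambda_{w_j})\big)b(t).$$
The constant matrices here are positive semidefinite. Hence this is a sum of terms $t_wg^2$ with $j+2\deg g\le r$. ∎

**Lemma 5.3.** *Suppose that $K_S$ is infinite-dimensional. For every finite set $V$ and every $\eta>0$, there are $\lambda_v\in K_S$ and $p_v\in\operatorname{Sym}\mathbb R\langle\underline x\rangle$, for $v\in V$, such that*
$$\sum_vp_v=1,\qquad p_v\succeq0\ \text{ on }\mathcal D_S^{\rm vN},\qquad\lambda_v(p_v)\ge1-\eta.$$

*Proof.* Let $V=\{1,\dots,m\}$. Choose $m$ linearly independent laws, and apply Lemma 2.1 to their average. By part (a), $\dim Z\ge m$. So there are nonzero, mutually orthogonal central projections $P_1,\dots,P_m$ with sum $1$. The functionals
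$$\lambda_v(p)=\tau(P_v\,p(\underline X))/\tau(P_v)$$
are laws. Approximating $\sum_vvP_v$ in $L^2(\mathcal F,\tau)$, we find a symmetric polynomial $b$ with $\lambda_v((b-v)^2)\le\eta^2/4$ for all $v$.

Take a continuous piecewise linear partition of unity $(g_v)$ on $\mathbb R$ with $g_v(z)\ge1-|z-v|$. Choose $R>0$ with $R\pm b\in Q$. Let $\tilde g_v$ be Bernstein approximants of $g_v$ on $[-R,R]$, of a common degree and with uniform error at most $\eta/2$. They are nonnegative on $[-R,R]$ and sum to $1$. Then $p_v=\tilde g_v(b)$ has the first two properties, and
$$\lambda_v(p_v)\ge1-\eta/2-\lambda_v((b-v)^2)^{1/2}\ge1-\eta.\qquad∎$$

We can now prove the main result.

**Theorem 5.4.** *Let $K_S$ be infinite-dimensional and $2\le k\le r$. Suppose that either*

1. *$k=2$ and $0<\varepsilon<1/(r-1)$, or*
2. *$0<\varepsilon\le1/3$ and $r\le k^3/(1100\,\varepsilon)$.*

*Then there is $a\in\mathrm T^{(k)}$ with $0\le a\le1$ on $K_S$ and $a+\varepsilon\notin\mathcal P_r(S)$.*

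*Proof.* Take $c$ from Lemma 5.1. In the first case $c=1/r$. In the second case $c>\varepsilon$, because $108\pi^2<1100$. In both cases $c/(1-c)>\varepsilon$.

Choose $\delta\in(0,1)$ with $(c-C_k\delta)/(1-c)>\varepsilon$. Fix the corresponding $G,V,L$ from Theorem 4.4 and $f$ from Lemma 5.1. For $\eta>0$, take $\lambda_v,p_v$ from Lemma 5.3, and put
$$a=\frac{f\big((\operatorname{tr}(p_v))_{v\in V}\big)-c}{1-c}\in\mathrm T^{(k)}.$$
For every law $\lambda$, the vector $(\lambda(p_v))_v$ lies in $\Delta_V$. Hence $0\le a\le1$ on $K_S$.

Let $\Gamma=(\lambda_v(p_u))_{u,v}$. This matrix has columns in $\Delta_V$ and tends to the identity as $\eta\to0$. The functional of Lemma 5.2 therefore satisfies
$$\widehat L(a)=\frac{L(f(\Gamma t))-c}{1-c}\longrightarrow\frac{L(f)-c}{1-c}<-\varepsilon.$$
For small $\eta$ we get $\widehat L(a+\varepsilon)<0$, so $a+\varepsilon\notin\mathcal P_r(S)$. ∎

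## 6. Examples and applications

### 6.1. A quartic example on the ball

The objectives in Theorem 5.4 may involve long words. If the number of variables is allowed to grow, words of length two suffice. Take $G,V,L$ from Theorem 4.4, and let
$$S=\Big\{1-\sum_{v\in V}x_v^2\Big\},\qquad a=\sum_{(u,v)\text{ adjacent}}\operatorname{tr}(x_u^2)\operatorname{tr}(x_v^2).$$
By the Motzkin–Straus theorem, the range of $a$ on $\mathcal D_S^{\rm vN}$ is $[0,1-1/r]$.

Apply Lemma 5.2 with $\lambda_v$ the evaluation at the scalar point $e_v$. Then $\widehat L(a)\ge1-\delta$. So $c-a\in\mathcal P_r(S)$ forces $c\ge1-\delta$. As $\delta\to0$, certificates with $r$ traces give nothing beyond the trivial bound $a\le1$.

### 6.2. Polynomial Bell inequalities

The Bell problems in [KMV22, Section 6.2] have constraints $x_j^2=1$ or $x_j^2=x_j$. The quadratic and covariance inequalities considered there have order two.

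Searching directly for the factors in (1.1) is a nonlinear problem, as noted in [KMV22]. Nevertheless, ordinary SDPs achieve the guarantee of Theorem A in the limit of long words. For finite $S$, let $a_{r,d}$ be the supremum of all $c$ such that
$$a-c=\sum_{s\in S\cup\{1\}}\big\langle G_s,\ H_d(s)\otimes H_d(1)^{\otimes(r-1)}\big\rangle$$
for some real matrices $G_s\succeq0$. This is a tracial form of the polarization hierarchy [LG23].

These certificates lie in $\mathcal P_r(S)$, and as $d$ grows they eventually include each element of $\mathcal C_r(S)$. Let $a_{\min}$ and $a_{\max}$ be the extreme values of $a$ on $K_S$. For $a\in\mathrm T^{(2)}$ and $r\ge2$, Theorem 3.4 and rescaling give
$$0\le a_{\min}-\lim_{d\to\infty}a_{r,d}\le\frac{a_{\max}-a_{\min}}{r-1}.$$
By Theorem 5.4, the constant is optimal whenever $K_S$ is infinite-dimensional.

### 6.3. The simplex and stable sets

The proofs also have commutative consequences. By Lemma 3.3, Pólya certificates of degree $\lceil2k^3/\varepsilon\rceil$ achieve relative error $\varepsilon\le1/3$ for polynomials of degree $k$ on any simplex. By Lemma 5.1, degree of order $k^3/\varepsilon$ is necessary in unbounded dimension, even for the full preordering.

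For a graph $H$ with adjacency matrix $A_H$, de Klerk and Pasechnik [dKP02] defined an upper bound $\vartheta^{(\ell)}(H)$ on the stability number $\alpha(H)$. It is the least $\lambda$ such that
$$\Big(\sum_vt_v\Big)^{\ell}\ t^T\big(\lambda(I+A_H)-J\big)t\tag{6.1}$$
becomes a sum of squares under the substitution $t_v=z_v^2$. They conjectured that the bound is exact for $\ell=\alpha(H)-1$. One level earlier, it can be arbitrarily far off.

**Corollary 6.1.** *For every integer $\alpha\ge2$ and every $C>1$, there is a graph $H$ with stability number $\alpha$ and $\vartheta^{(\alpha-2)}(H)\ge C$.*

*Proof.* Let $H$ be the complement of the graph from Theorem 4.4, with $r=\alpha$ and $\delta=1/C$. Suppose that (6.1), with $\ell=\alpha-2$, is a sum of squares in $z$. Averaging over sign changes of the $z_v$ writes it as a sum of terms $t_wg(t)^2$ of degree $r$. Applying $L$ gives
$$\lambda\,L\big(t^T(I+A_H)t\big)\ge1.$$
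By (4.2), the second factor lies in $[0,\delta]$. Hence $\lambda\ge C$. ∎

### 6.4. Constraints with traces

Theorem A does not extend to the general constraints of [KMV22]. Fix $r\ge2$, and take $\Pi$ and $\widetilde L$ from Proposition 4.3 with $\omega>N$. Let $S$ say that $x_0$ and the $x_u$, for $u\in\Pi$, are projections with sum $1$. Add the equations
$$\operatorname{tr}(x_u)^2=\operatorname{tr}(x_u)/\omega,\qquad\operatorname{tr}(x_0)\operatorname{tr}(x_u)=0,\qquad\operatorname{tr}(x_u)\operatorname{tr}(x_v)=0,\tag{6.2}$$
the last for distinct non-orthogonal $u,v$.

A solution with $\operatorname{tr}(x_0)=0$ would give $\omega>N$ pairwise orthogonal points. So every solution has $\operatorname{tr}(x_u)=0$ for all $u\in\Pi$. Thus $a=\operatorname{tr}(x_0)-1$ vanishes on the feasible set.

On the other hand, the substitution $t_0=0$, $t_u=y_u/\omega$ turns $\widetilde L$ into a pseudo-moment functional. Apply Lemma 5.2 to the evaluations at the standard basis vectors. The resulting $\widehat L$ is nonnegative on $\mathcal P_r(S)$ and satisfies $\widehat L(a)=-1$. By Proposition 4.3(a), it also annihilates all multiples of the equations (6.2) of order at most $r$. So for $\varepsilon<1$, the polynomial $a+\varepsilon$ is not the sum of an element of $\mathcal P_r(S)$ and such multiples.

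## 7. Conclusion and perspectives

For archimedean constraints without traces, the number of traces in the cyclic Positivstellensatz can be bounded in terms of the order of the objective and the relative accuracy alone. When the set of laws is infinite-dimensional, the bound $O(k^3/\varepsilon)$ is optimal for all the semidefinite certificates of Definition 2.2. For objectives of order two, the exact worst-case error with $r$ traces is $1/(r-1)$.

We have not determined the best constant for $k\ge3$. The quartic examples of Section 6.1 use very many variables, and it would be useful to know how few suffice. It also remains to identify classes of constraints with traces for which a dimension-free bound survives.

## References

[AJT19] V. L. Alev, F. G. Jeronimo, M. Tulsiani. Approximating constraint satisfaction problems on high-dimensional expanders. *FOCS*, 2019.

[AK97] N. Alon, M. Krivelevich. Constructive bounds for a Ramsey-type problem. *Graphs Combin.* 13, 1997.

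[AM25] J. Arulseelan, A. Manzoor. The universal theory of locally universal tracial von Neumann algebras is not computable. arXiv:2508.21709, 2025.

[Bar02] A. Barvinok. *A course in convexity*. American Mathematical Society, 2002.

[BdK02] I. M. Bomze, E. de Klerk. Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. *J. Global Optim.* 24, 2002.

[BGH+26] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[BHT98] G. Brassard, P. Høyer, A. Tapp. Quantum cryptanalysis of hash and claw-free functions. *LATIN*, 1998.

[DD19] Y. Dikstein, I. Dinur. Agreement testing theorems on layered set systems. *FOCS*, 2019.

[DF80] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.

[dKLP06] E. de Klerk, M. Laurent, P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.

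[dKLS15] E. de Klerk, M. Laurent, Z. Sun. An alternative proof of a PTAS for fixed-degree polynomial optimization over the simplex. *Math. Program.* 151, 2015.

[dKP02] E. de Klerk, D. V. Pasechnik. Approximation of the stability number of a graph via copositive programming. *SIAM J. Optim.* 12, 2002.

[FK03] U. Feige, R. Krauthgamer. The probable value of the Lovász–Schrijver relaxations for maximum independent set. *SIAM J. Comput.* 32, 2003.

[Gri01] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259, 2001.

[HMV24] F. Huber, V. Magron, J. Volčič. Positivity of state, trace, and moment polynomials, and applications in quantum information. arXiv:2412.12342, 2024.

[KMV22] I. Klep, V. Magron, J. Volčič. Optimization over trace polynomials. *Ann. Henri Poincaré* 23, 2022. arXiv:2006.12510.

[KMVW24] I. Klep, V. Magron, J. Volčič, J. Wang. State polynomials: positivity, optimization and nonlinear Bell inequalities. *Math. Program.* 207, 2024.

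[LG23] L. T. Ligthart, D. Gross. The inflation hierarchy and the polarization hierarchy are complete for the quantum bilocal scenario. *J. Math. Phys.* 64, 2023.

[Lin25] J. Lin. MIP$^{\rm co}$ = coRE. Preprint, 2025.

[MPW15] R. Meka, A. Potechin, A. Wigderson. Sum-of-squares lower bounds for planted clique. *STOC*, 2015.

[MS65] T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[NP69] I. Namioka, R. R. Phelps. Tensor products of compact convex sets. *Pacific J. Math.* 31, 1969.

[PR01] V. Powers, B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* 164, 2001.

[PW24] K. I. Piterman, V. Welker. Homotopy properties of the complex of frames of a unitary space. *J. Lond. Math. Soc.*, 2024.

[Sch08] G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.

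[Slo22] L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.* 32, 2022.

[Tak02] M. Takesaki. *Theory of operator algebras I*. Springer, 2002.

[Tay92] D. E. Taylor. *The geometry of the classical groups*. Heldermann, 1992.

[Zha12] M. Zhandry. How to construct quantum random functions. *FOCS*, 2012.

[ZKSP26] J. A. Zeiss, G. Koßmann, R. Schwonnek, M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.
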